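# The Limits of List-Decodable Sparse Mean Estimation under Nearly Isotropic Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In list-decodable sparse mean estimation, an $\alpha$ fraction of the data comes from a Gaussian with a $k$-sparse mean, the rest is arbitrary, and one seeks a short list containing a good estimate. For identity covariance, Zeng and Shen obtained error $\tilde O(\alpha^{-1/(2\ell)})$ from $(k\log d/\alpha)^{O(\ell)}$ samples for every fixed $\ell$. We determine how much of this survives when the covariance is only close to the identity on sparse directions.

A distortion of $k^{-1/2}$ is harmless. At distortion $k^{-1/2+\eta}$, error $O(\sqrt{\log(1/\alpha)})$ remains statistically possible, but the optimal efficient error becomes $\Theta(1/\alpha)$. The lower bound assumes that negatively spiked sparse PCA is hard, and it holds for every sample size and list size. The upper bound is a new attribute-efficient algorithm that uses $(k\log d/\alpha)^{O(1/\alpha^2)}$ samples. A low-degree lower bound indicates that this exponent is needed for any error independent of $k$.

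## 1 Introduction

Estimating a mean from contaminated data is a basic task in high-dimensional statistics. Call a multiset $T$ of $n$ points in $\mathbb R^d$ an *$\alpha$-sample* of $N(\mu,\Sigma)$ if $m=\alpha n$ of its points are independent draws from that Gaussian. The other points are arbitrary and may depend on these draws. When $\alpha\le 1/2$ no single estimate can succeed, so the algorithm returns a list [CSV17]. It has *error* $\Delta$ if, with probability at least $2/3$, some vector in the list is within Euclidean distance $\Delta$ of $\mu$.

Zeng and Shen [ZS22] showed that for $k$-sparse $\mu$ and $\Sigma=I$ this can be done *attribute-efficiently*, with a sample size polylogarithmic in $d$. Their algorithm filters outliers with sparse polynomials of degree $2\ell$ and has error $\tilde O(\alpha^{-1/(2\ell)})$. Concurrent work [DKK+22] gave error $\alpha^{-O(1/\ell)}$ under certifiable moment bounds, which cover every $\Sigma\preceq I$. Thus more samples and a higher degree bring the error close to the statistical rate $\sqrt{\log(1/\alpha)}$.

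These hypotheses constrain the noise in all directions, although only sparse directions matter statistically. For a symmetric matrix $M$, write
$$\|M\|_{(s)}:=\max\{|u^\top Mu| : \|u\|_2=1,\ \|u\|_0\le s\}.$$
If $\|\Sigma\|_{(2k)}=O(1)$, exhaustive search attains error $O(\sqrt{\log(1/\alpha)})$ from $O(k\log d/\alpha^3)$ samples (Lemma 10). This raises the following question.

> Do the attribute-efficient guarantees survive if the noise is nearly isotropic on every sparse direction, and if not, what is the best error of an efficient algorithm?

We answer both parts up to constant factors, under a hardness hypothesis for sparse PCA.

**Theorem 1 (Main result).** *Fix $\alpha\in(0,\frac1{40}]$ and $\eta\in(0,\frac12)$. Let $T$ be an $\alpha$-sample of $N(\mu,\Sigma)$, where $\|\mu\|_0\le k$ and $\Sigma$ is unknown.*

*(a) Assume Hypothesis 6. There is $c>0$ such that, for any dimensions $d\ge k^2$, no algorithm running in time $\exp(k^c)$ has error $\frac1{600\alpha}$ for all large $k$ under the promise*
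$$\|\Sigma-I\|_{(2k)}\le k^{-1/2+\eta}.\tag{1.1}$$
*The sample size and list size are limited only by the running time.*

*(b) Under the weaker promise $\|\Sigma\|_{(2k)}\le2$, there is an algorithm that uses $(k\log d/\alpha)^{O(1/\alpha^2)}$ samples and runs in time*
$$d^{O(1/\alpha^2)}\exp\big(\mathrm{poly}(1/\alpha)\log^2(k\log d)\big).$$
*It returns fewer than $2/\alpha$ $k$-sparse vectors, and with probability $0.9$ one of them is within $O(1/\alpha)$ of $\mu$.*

The next result concerns the exponent $1/\alpha^2$. It is unconditional, but applies only to low-degree tests.

**Theorem 2 (Fewer samples).** *Fix $\alpha\in(0,\frac1{600}]$, $\eta\in(0,\frac12)$ and $\beta\in(0,\eta/3)$, and put $q=\lfloor(320\alpha)^{-2}\rfloor$. There is $c>0$ such that for $d\ge k^2$ and $n\le k^{q/2}$ there are two distributions $\mathbb P,\mathbb Q$ of a matrix $B$ and a set $T$ of $n$ points with the following properties as $k\to\infty$.*

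1. *Any algorithm with error $k^\beta$ under (1.1), followed by a polynomial-time check, gives a test that accepts $\mathbb P$ with probability at least $1/2$ and $\mathbb Q$ with probability $o(1)$.*
2. *Every polynomial $f(B,T)$ of degree at most $k^c$ satisfies $|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\sqrt{\mathrm{Var}_{\mathbb Q}f}$.*

Finally, the exponent $-1/2$ in (1.1) is sharp. This follows from [DKK+22] and a short certificate.

**Proposition 3 (Smaller distortion).** *Suppose $\|\Sigma-I\|_{(2k)}\le\delta\le1$, and let $\ell$ be a power of two. Error $O_\ell\big((1+\delta^2k)^{1/4}\alpha^{-O(1/\ell)}\big)$ is attainable with a list of size $O(1/\alpha)$, from $n=(\ell k\log d)^{O(\ell)}/\alpha$ samples, in time $\mathrm{poly}(nd^\ell)$.*

**Remark 4.** For fixed $\alpha$, both parts of Theorem 1 apply to polynomial time when $\log^{2/c}d\le k\le\exp(\sqrt{\log d})$. In this range the optimal polynomial-time error is $\Theta(1/\alpha)$, exponentially larger than the statistical rate. At distortion $k^{-1/2}$, by contrast, every positive power of $1/\alpha$ is attainable.

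**Remark 5.** The hard covariance in Theorem 1(a) is within $o(1)$ of the identity, in spectral norm, on every set of $k^{2-3\eta}$ coordinates. For comparison, the polynomials of [ZS22] read up to $2k^2$ coordinates when $\ell=1$. The lower bound also holds if the algorithm is told the exact distribution of the contaminated data.

### 1.1 Overview of Our Techniques

**Contaminated data that are exactly Gaussian.** The Gaussian $N(0,\Sigma+\mu\mu^\top)$ contains $N(\mu,\Sigma)$ as a mixture component of weight about $1/\|\mu\|_2$, provided $\Sigma\succeq\Omega(1)I$. So a clean Gaussian sample can be a legal input with $\|\mu\|_2\approx1/\alpha$. If $\Sigma=I$, the top eigenvector reveals $\mu$. We instead hide $\mu$ in a random eigenspace of linear dimension. Removing $\mu\mu^\top$ leaves a covariance that is nearly isotropic on sparse directions, and finding $\mu$ means finding a sparse vector near that eigenspace.

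**Adapting to an uncertifiable variance.** An efficient algorithm cannot verify the promise on $\Sigma$, so ours never tries to. It searches for a subset whose moments are those of *some* Gaussian. Along any direction, a Gaussian that shares an $\Omega(\alpha)$ fraction of its points with the inliers cannot be much wider than they are, nor centered far from them. The promise is used only for directions that are fixed in the analysis.

**Rounding for all sparse directions at once.** The rounding cannot depend on the direction. We condition on logarithmically many variables, which makes each overlap statistic nearly deterministic. We then average the conditional means, weighted by their estimated overlap with the inliers. A logarithmic objective limits the influence of inliers in the tails, which saves a factor $\sqrt{\log(1/\alpha)}$ and makes the bound tight.

### 1.2 Related Works

**Algorithms.** The sparse list-decoding results of [ZS22, DKK+22, DHPT24] assume identity covariance, certifiable moments, or subgaussianity in all directions. The recent algorithms of [IP26], for a majority of inliers, assume $\|\Sigma\|_2\le1$. The closest result to Theorem 1(b) is by Ivkov and Kothari [IK22]. They list-decode an arbitrary Gaussian to parameter distance $\mathrm{poly}(1/\alpha)$ using $d^{\mathrm{poly}(1/\alpha)}$ samples. Our sample size is polylogarithmic in $d$, and our error has the optimal order. We borrow certifiable anti-concentration and the use of a well-spread pseudo-distribution from [KKK19, RY20], and conditioning from [BRS11].

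**Lower bounds.** The statistical query and low-degree bounds of [DKS18, DKK+22] concern identity covariance. They show that a small error costs many samples, whereas Theorem 1(a) gives an error that more samples cannot reduce. Hopkins and Li [HL19] connected uncertifiable moment bounds to hardness for non-Gaussian inliers. Passing from a negative spike to a subspace near a structured vector is due to [BKW20, DKWB21]. Negative spikes were used for sparse regression in [KKMR24, BDT24]. Theorem 2 combines the quadrature construction of [DKS17] with the planted-vector calculation of [MW21].

### 1.3 Roadmap

Section 2 sets out the hypothesis and the tools. Section 3 presents the two constructions and the algorithm, and Section 4 lists what remains open. The proofs are in the appendices.

## 2 Preliminaries

**Vectors.** The operator $\mathrm{trim}_k$ keeps the $k$ entries of largest magnitude. A *sparse direction* is a $2k$-sparse unit vector.

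**Probability.** We take $m=\alpha n$ to be a positive integer and write $S_G\subseteq[n]$ for the indices of the inliers. Suppose $n$ points are drawn independently from a mixture that gives weight at least $10\alpha$ to $N(\mu,\Sigma)$. By a Chernoff bound they form an $\alpha$-sample with probability at least $1-e^{-4}$.

**Constants and computation.** The letters $C,C_0,C_1$ denote absolute constants. We use real arithmetic and, as is customary, ignore numerical error in convex programs. Parameter sequences such as $d=d(k)$ are assumed efficiently computable.

### 2.1 Negatively Spiked Sparse PCA

**Hypothesis 6.** *For all $\gamma,\nu_0\in(0,1)$ and $\epsilon\in(0,\frac12)$ there is $c>0$ such that no randomized algorithm running in time $\exp(N^c)$ does the following with error probability $o(1)$. Given $\lfloor\gamma N\rfloor$ samples in $\mathbb R^N$, it rejects $N(0,I)$, and it accepts $N(0,I-(1-\nu)vv^\top)$ for every $\nu\in(0,\nu_0]$ and every unit $v$ with $\|v\|_0\le N^{1/2+\epsilon}$.*

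This is implied by the conjectured average-case hardness of the same problem with a sparse Rademacher spike. For that problem, [DKWB21, Theorem 2.3] shows that the low-degree likelihood ratio is bounded up to degree $o(N^{2\epsilon})$.

### 2.2 Representative Sets and Pseudo-Expectations

For the algorithm we rescale so that $\|\Sigma\|_{(2k)}\le1$, and set
$$t=\lceil(500/\alpha)^2\rceil,\qquad\Lambda=tk\log(nd).$$
For variables $w\in\{0,1\}^n$, let $\mathrm{avg}_wf=\frac1m\sum_iw_if(x_i)$. Put $\bar x=\mathrm{avg}_wx$ and $S=\mathrm{avg}_w(x-\bar x)(x-\bar x)^\top$. For $\mathbf a\in[d]^j$ with $3\le j\le4t$, define
$$e_{\mathbf a}(w)=\mathrm{avg}_w\prod_{l\le j}(x-\bar x)_{a_l}-\mathbb E_{g\sim N(0,S)}\prod_{l\le j}g_{a_l}.$$
By Wick's formula this is a polynomial in $w$ of degree at most $6t$. The constant $C_1$ below is fixed in the proof of Lemma 13.

**Definition 7 (Representative set).** The inliers are *representative* if:

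1. $\|x_i-\mu\|_\infty\le\Lambda$ for all $i\in S_G$;
2. $\frac1m\sum_{i\in S_G}\langle u,x_i-\mu\rangle^2\le2$ for every sparse direction $u$;
3. $|e_{\mathbf a}(1_{S_G})|\le\Lambda^{-C_1t}$ for every $\mathbf a$.

**Lemma 8 (Sample complexity).** *If $n\ge\Lambda^{C_0t}$, the inliers are representative with probability at least $0.9$. This condition holds for some $n=(k\log d/\alpha)^{O(1/\alpha^2)}$.*

**Definition 9 (Feasible pseudo-expectation).** Work with polynomials modulo $w_i^2=w_i$. A linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $R$ is *feasible* if $\tilde{\mathbb E}1=1$ and, whenever the degrees allow,
$$\tilde{\mathbb E}g^2\ge0,\qquad\tilde{\mathbb E}\Big[g\cdot\Big(\sum_iw_i-m\Big)\Big]=0,\qquad|\tilde{\mathbb E}[g^2e_{\mathbf a}]|\le\Lambda^{-C_1t}\,\tilde{\mathbb E}g^2.$$

These constraints form a semidefinite program of size $d^{O(t)}n^{O(R)}$. If the inliers are representative, evaluation at $1_{S_G}$ is feasible.

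### 2.3 Reducing the List

The following variant of [DKS18, Proposition B.1] has no loss depending on the length of the input list.

**Lemma 10 (List reduction).** *Suppose that for every sparse direction $u$, at most $\alpha m/10$ inliers have $|\langle u,x_i-\mu\rangle|>\tau$. Let $M$ be a set of $k$-sparse vectors, one of them within $\Delta$ of $\mu$. In time $\mathrm{poly}(|M|,n,d)$ one can select fewer than $2/\alpha$ of them so that one is within $3\Delta+2\tau$ of $\mu$.*

*In particular, with unbounded computation, $O(k\log d/\alpha^3)$ samples give error $O(\sqrt{\log(1/\alpha)})$.*

## 3 Main Constructions and Performance Guarantees

### 3.1 Hiding the Mean in a Gaussian

Set $\lambda=(40\alpha)^{-2}\ge1$. We apply Hypothesis 6 with
$$\gamma=1-\frac1{4\lambda},\qquad\nu_0=\frac1{80\lambda^3},\qquad\epsilon=\frac\eta3.$$
Let $k=\lfloor N^{1/2+\epsilon}\rfloor$, so that $N\le k^2\le d$ for large $N$. Put $p=N-\lfloor\gamma N\rfloor$ and $\bar p=p/N$.

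> **Algorithm 1: Reduction**
>
> **Input:** $\lfloor\gamma N\rfloor$ vectors in $\mathbb R^N$ and a list-decoding algorithm.
>
> 1. Let $\Pi$ be the projector onto the orthogonal complement of their span. Set $\Gamma=I+\lambda(\Pi-\bar pI)$.
> 2. Repeat $N$ times: draw $n$ points from $N(0,\Gamma\oplus I_{d-N})$ and run the list-decoder, stopping it at its time bound.
> 3. Restrict each returned vector to its first $N$ coordinates and apply $\mathrm{trim}_k$. Accept if some resulting $y$ has $\|\Pi y\|_2^2>\|y\|_2^2/3$.

**Lemma 11 (The hidden component).** *In the spiked case, with probability $1-o(1)$, we can write $\Gamma=\Sigma+\mu\mu^\top$ with $\mu$ a multiple of $v$, where*

1. *$\lambda/2\le\|\mu\|_2^2\le\lambda$ and $\|\Pi\mu\|_2\ge0.96\|\mu\|_2$;*
2. *$\Sigma\succeq I/3$;*
3. *$\|\Sigma-I\|_{(s)}\le\frac12\sqrt s\,k^{-1+\eta}$ for all $s\ge k$.*

**Lemma 12 (Domination).** *For $\Sigma\succ0$, the density of $N(\mu,\Sigma)$ is at most $\sqrt{e(1+\mu^\top\Sigma^{-1}\mu)}$ times the density of $N(0,\Sigma+\mu\mu^\top)$.*

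Together these lemmas show that Step 2 produces a legal input whose mean has norm $\Omega(1/\alpha)$.

### 3.2 Hiding a Larger Mean from Fewer Samples

For Theorem 2 we replace the Gaussian along the hidden direction by a mixture of thin components. Set
$$\epsilon=\frac{\eta-3\beta}2,\quad\lambda=900k^{2\beta},\quad N=\lfloor k^{2-2\epsilon-4\beta}\rfloor,\quad p=\Big\lfloor\frac N{2\lambda}\Big\rfloor,\quad\rho=\frac k{2N},\quad\sigma^2=\frac1{\lambda k}.$$
Let $Z$ follow the $q$-point Gauss–Hermite rule, which matches the first $2q-1$ moments of $N(0,1)$. Define two laws on $\mathbb R$:

- $A_1=(1-\rho)\delta_0+\rho N(0,1/\rho)$;
- $A_2$, the law of $\sqrt{1-\sigma^2}Z+\sigma g$ for an independent $g\sim N(0,1)$.

Under $\mathbb Q$, the $N$ rows of $B\in\mathbb R^{N\times p}$ and the vectors $z_1,\dots,z_n\in\mathbb R^p$ are independent standard Gaussians. Under $\mathbb P$, first draw a uniform unit vector $u\in\mathbb R^p$. Given $u$, these vectors are independent and standard Gaussian on $u^\perp$. Along $u$, each row has law $A_1$ and each $z_i$ has law $A_2$.

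In both cases the data are
$$x_i=\sqrt{\lambda/N}\,Bz_i+\sqrt{1-\lambda p/N}\,g_i,\qquad g_i\sim N(0,I_N),$$
padded with $d-N$ independent standard Gaussian coordinates.

### 3.3 The Matching Algorithm

Set $r=\lceil7t\log_2\Lambda\rceil$ and $b=\lceil10^8r/\alpha^6\rceil$.

We first define conditioning. For $J=(j_1,\dots,j_b)\in[n]^b$ and $z\in\{0,1\}^b$, let
$$\chi_{J,z}=\prod_{l:z_l=1}w_{j_l}\prod_{l:z_l=0}(1-w_{j_l}).$$
Given a feasible $\tilde{\mathbb E}$ of degree $3b$, draw $\theta=(J,z)$ by choosing $J$ uniformly and then $z$ with probability $\tilde{\mathbb E}\chi_{J,z}$. Put $\tilde{\mathbb E}_\theta f=\tilde{\mathbb E}[\chi_\theta f]/\tilde{\mathbb E}\chi_\theta$.

Since $\chi_\theta^2=\chi_\theta$, the functional $\tilde{\mathbb E}_\theta$ is feasible of degree $b$. Since $\sum_z\chi_{J,z}=1$, we have $\mathbb E_\theta\tilde{\mathbb E}_\theta=\tilde{\mathbb E}$.

> **Algorithm 2: List decoding with unknown covariance**
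>
> Start with $M=\emptyset$. For each $x_0\in T$, carry out Steps 1–3 on a fresh copy of $T$.
>
> 1. Replace by $x_0$ every point at $L_\infty$-distance more than $2\Lambda$ from $x_0$.
> 2. Find a feasible $\tilde{\mathbb E}$ of degree $3b$ that maximizes $\sum_i\log(\tilde{\mathbb E}w_i+\alpha)$. If there is none, skip this $x_0$. Put $c_i=\alpha/(\tilde{\mathbb E}w_i+\alpha)$ and $\mu_\theta=\tilde{\mathbb E}_\theta\bar x$.
> 3. For each $K\in[n]^b$, let $\phi_K(\theta)=\big(\frac1b\sum_{i\in K}c_i\tilde{\mathbb E}_\theta w_i-\frac\alpha4\big)_+$. If $\mathbb E_\theta\phi_K>0$, add $\mathrm{trim}_k\big(\mathbb E_\theta[\phi_K\mu_\theta]/\mathbb E_\theta\phi_K\big)$ to $M$.
>
> Return the result of Lemma 10 on $M$, with $\Delta=8\sqrt t$ and $\tau=\sqrt{20/\alpha}$.

Step 1 is a simple form of the $L_\infty$ clustering in [ZS22]. In the next three lemmas, the inliers are representative and $x_0$ is an inlier. Step 1 then leaves the inliers unchanged and places every point within $L_\infty$-distance $3\Lambda$ of $\mu$.

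**Lemma 13 (Anti-concentration).** *Fix a sparse direction $u$ and weights $\ell_i\in[0,1]$. Put $y_i=\langle u,x_i-\mu\rangle$ and*
$$D=\frac1m\sum_iy_i^2w_i,\qquad\omega=\frac1m\sum_i\ell_iw_i,\qquad H=\frac1m\sum_i\ell_iy_i^2w_i.$$
*Every feasible $\tilde{\mathbb E}'$ of degree $b$ satisfies*
$$\tilde{\mathbb E}'[\omega D^{2t}]\le t\,\tilde{\mathbb E}'[HD^{2t-1}]+\frac\alpha{10}\tilde{\mathbb E}'[D^{2t}]+1.$$

**Lemma 14 (Conditioning).** *Let $\varepsilon=\alpha/40$. If $L=\frac1m\sum_i\ell_iw_i$ with $|\ell_i|\le20/\alpha$, then*
$$\mathbb E_\theta\tilde{\mathbb E}_\theta\big((L-\tilde{\mathbb E}_\theta L)/\varepsilon\big)^{2r}\le\Lambda^{-7t}.$$

**Lemma 15 (Rounding).** *For some $K$, the vector added in Step 3 is within $8\sqrt t$ of $\mu$.*

## 4 Conclusion and Future Work

Under Hypothesis 6, the trade-off between degree and error in list-decodable sparse mean estimation ends when the distortion on sparse directions passes $k^{-1/2}$. Beyond that point the optimal efficient error is $\Theta(1/\alpha)$.

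Three questions remain. First, with at most $k^{q/2}$ samples, the error exponent lies between $\eta/3$ (Theorem 2) and $\eta/2$ (Proposition 3). Second, Algorithm 2 is quasi-polynomial in $k$, and we do not know whether this is necessary. Third, it would be useful to base Theorem 1(a) on planted clique.

## A Omitted Proofs from Sections 1 and 2

### A.1 Proof of Proposition 3

We use [DKK+22, Theorem 1.2], which states the following. Let $j$ be a power of two, and let $X$ have $k$-sparse mean $\mu$ and subexponential coordinates. Suppose that the axioms
$$z_i^2=z_i,\qquad v_iz_i=v_i,\qquad\sum_iz_i=k,\qquad\sum_iv_i^2=1$$
give a sum-of-squares proof of degree $O(j)$ that $(\mathbb E\langle v,X-\mu\rangle^j)^2\le M^2$, where $M\ge1$. Then an algorithm with $n=(jk\log d)^{O(j)}/\alpha$ samples and time $\mathrm{poly}(nd^j)$ outputs, with probability $\Omega(\alpha)$, a vector within $O_j(M^{1/j}\alpha^{-O(1/j)})$ of $\mu$. Repeating it $O(1/\alpha)$ times gives the list.

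Our certificate is a row-wise form of the Frobenius bound in [DKK+19]. Let $E=\Sigma-I$. In each row $i$, the $k$ largest values $E_{il}^2$ sum to at most $\|E\|_{(k+1)}^2\le\delta^2$. If $\tau_i$ is the $k$-th largest of them, the axioms give
$$\sum_lz_lE_{il}^2\le k\tau_i+\sum_l(E_{il}^2-\tau_i)_+\le\delta^2.$$
By Cauchy–Schwarz, $(v^\top Ev)^2\le\sum_{i,l}z_iz_lE_{il}^2\le k\delta^2$. Hence $(v^\top\Sigma v)^2\le2+2k\delta^2$, and
$$(\mathbb E\langle v,X-\mu\rangle^j)^2=((j-1)!!)^2(v^\top\Sigma v)^j\le j^j(2+2k\delta^2)^{j/2}.$$
Take $j=2\ell$. ∎

### A.2 Proof of Lemma 8

Property 1 follows from the Gaussian tail bound, since $\Sigma_{aa}\le1$.

For $\mathbf a\in[d]^j$ with $j\le4t$, let $M_{\mathbf a}=\frac1m\sum_{i\in S_G}\prod_l(x_i-\mu)_{a_l}$. This is a polynomial of degree at most $4t$ in Gaussian variables, with variance at most $(8t)^{4t}/m$. Hypercontractivity bounds the $L_h$ norm of $M_{\mathbf a}-\mathbb EM_{\mathbf a}$ by $h^{2t}$ times its standard deviation. Take $h=\lceil10t\log(2d)\rceil$. Markov's inequality and a union bound show that, with probability $0.99$,
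$$|M_{\mathbf a}-\mathbb EM_{\mathbf a}|\le\Lambda^{O(t)}/\sqrt m\quad\text{for all }\mathbf a.$$

For large $C_0$ this is at most $1/(2k)$, and the case $j=2$ gives property 2.

Next, $e_{\mathbf a}(1_{S_G})$ is a sum of $t^{O(t)}$ signed products of these moments, and the orders in each product sum to $j$. The sum vanishes when each moment is replaced by its expectation. An expectation of order $i$ has magnitude at most $(8t)^{i/2}$. Therefore $|e_{\mathbf a}(1_{S_G})|\le\Lambda^{O(t)}/\sqrt m$. Since $m\ge n/\Lambda$, property 3 holds for large $C_0$.

Finally, $n\ge\Lambda^{C_0t}$ holds for $n$ of order $(tk\log d)^{Ct}$ with $C$ large, because $\Lambda$ depends on $n$ only through $\log n$. ∎

### A.3 Proof of Lemma 10

For distinct $y,y'\in M$, the unit vector $u_{yy'}$ along $y-y'$ is a sparse direction. Call $y$ *plausible* if there are weights $a\in[0,1]^n$ of total $m$ with the following property. For every $y'\ne y$, the points with $|\langle u_{yy'},x_i-y\rangle|>\Delta+\tau$ have total weight at most $\alpha m/10$. This is a linear program.

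Return a maximal set of plausible vectors with pairwise distances greater than $2(\Delta+\tau)$. A vector within $\Delta$ of $\mu$ is plausible, with weights $1_{S_G}$. Maximality therefore gives the error bound.

Consider two returned vectors, with weights $a$ and $a'$. Along their difference, every data point is more than $\Delta+\tau$ from at least one of them. Thus $\sum_i\min(a_i,a_i')\le\alpha m/5$. The maximum of nonnegative numbers is at least their sum minus the sum of their pairwise minima. So any $L$ returned vectors satisfy
$$n\ge Lm-\binom L2\frac{\alpha m}5.$$
For $L=\lceil2/\alpha\rceil$ the right side is at least $1.6n$, a contradiction.

For the last claim, $2k$-sparse halfspaces have VC dimension $O(k\log d)$. With $m\ge Ck\log d/\alpha^2$, the assumption of the lemma holds with probability $0.9$ for $\tau=\sqrt{2\log(80/\alpha)}$. Take $M$ to be all $k$-sparse vectors and $\Delta=0$. ∎

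## B Analysis of the Reduction

### B.1 Proof of Lemma 11

Write the sample matrix as $FY_0$, where $Y_0$ is standard Gaussian and $F=I-(1-\sqrt\nu)vv^\top$. The space $W_0=\ker Y_0^\top$ is a uniformly random $p$-dimensional subspace. Let $\Pi_0$ be its projector. The range of $\Pi$ is $F^{-1}W_0$.

Condition on the event of Lemma 17 for $\Pi_0$, and put
$$z=\Pi_0v,\qquad\zeta=\|z\|_2^2=\langle z,v\rangle,\qquad z_\perp=z-\zeta v.$$
Then $\zeta=\frac1{4\lambda}+o(1)\ge\frac1{5\lambda}$.

The space $W_0$ is the orthogonal sum of $\mathrm{span}(z)$ and $W_0\cap v^\perp$. The map $F^{-1}$ fixes the second summand. It sends $z$ to $\nu^{-1/2}\zeta v+z_\perp$, which is still orthogonal to that summand. Write the normalization of this vector as $\tilde v=c_1v+c_2z_\perp$. Then
$$\Pi=\Pi_0-\frac{zz^\top}\zeta+\tilde v\tilde v^\top,\qquad0\le c_2\le\zeta^{-1/2},\qquad1-c_1^2\le\frac\nu\zeta\le\frac1{16\lambda^2}.$$

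Define $\mu=\sqrt{\lambda(c_1^2-\zeta)}\,v$ and $\Sigma=\Gamma-\mu\mu^\top$. Since $\|\Pi v\|_2=c_1$, part 1 follows. Moreover,
$$\Sigma-I=\lambda\Big[(\Pi_0-\bar pI)-\Big(\frac{zz^\top}\zeta-\zeta vv^\top\Big)+(\tilde v\tilde v^\top-c_1^2vv^\top)\Big].\tag{B.1}$$

For part 2, note that $\Pi_0-zz^\top/\zeta\succeq0$ and
$$\tilde v\tilde v^\top-c_1^2vv^\top\succeq-\sqrt{1-c_1^2}\,I\succeq-\frac1{4\lambda}I.$$
Hence $\Sigma\succeq(\frac34-\lambda\bar p)I\succeq I/3$ for large $N$.

For part 3, let $u$ be an $s$-sparse unit vector and put $\delta_s=\|\Pi_0-\bar pI\|_{(s+k)}\le1$. Since $z_\perp=(\Pi_0-\bar pI)v+(\bar p-\zeta)v$, we have $|\langle u,z_\perp\rangle|\le2\delta_s$. At $u$, the last two terms in the bracket of (B.1) have quadratic forms
$$2\langle u,v\rangle\langle u,z_\perp\rangle+\frac{\langle u,z_\perp\rangle^2}\zeta\qquad\text{and}\qquad2c_1c_2\langle u,v\rangle\langle u,z_\perp\rangle+c_2^2\langle u,z_\perp\rangle^2.$$
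Both are $O_\alpha(\delta_s)$. So for $s\ge k$ we get $\|\Sigma-I\|_{(s)}=O_\alpha(\sqrt{s\log N/N})$. As $N\ge k^{2-4\epsilon}$ and $\epsilon=\eta/3$, this is at most $\frac12\sqrt s\,k^{-1+\eta}$ for large $N$. ∎

### B.2 Proof of Lemma 12

After applying $\Sigma^{-1/2}$, the two Gaussians differ only in one direction. There they are $N(a,1)$ and $N(0,1+a^2)$, with $a^2=\mu^\top\Sigma^{-1}\mu$. Their density ratio at $x$ is
$$\sqrt{1+a^2}\,\exp\Big(\frac{x^2}{2(1+a^2)}-\frac{(x-a)^2}2\Big).$$
Cauchy–Schwarz gives $x^2\le((x-a)^2+1)(1+a^2)$, so the exponent is at most $1/2$. ∎

### B.3 Proof of Theorem 1(a)

Suppose that such a list-decoder exists, and run Algorithm 1.

In the null case, $\Pi$ is a uniformly random projector. By Lemma 17, with probability $1-o(1)$ every $k$-sparse $y$ satisfies $\|\Pi y\|_2^2\le(\frac14+o(1))\|y\|_2^2$. The reduction then rejects, whatever the lists contain.

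In the spiked case, condition on the event of Lemma 11. Part 3 gives (1.1), and padding preserves it. We have $\mu^\top\Sigma^{-1}\mu\le3\lambda$, so the factor in Lemma 12 is at most $4\sqrt\lambda=1/(10\alpha)$. Thus $N(0,\Gamma)$ is a mixture that gives weight $10\alpha$ to $N(\mu,\Sigma)$.

Each repetition therefore returns, with probability at least $\frac23(1-e^{-4})>\frac12$, a vector within $\frac1{600\alpha}\le\|\mu\|_2/10$ of $\mu$. By Lemma 16, its trimmed version $y$ has $\|y-\mu\|_2\le\|\mu\|_2/5$. Hence
$$\frac{\|\Pi y\|_2}{\|y\|_2}\ge\frac{0.96-0.2}{1.2}>\frac1{\sqrt3},$$
and the reduction accepts. All $N$ repetitions fail with probability at most $2^{-N}$.

The total time is $\mathrm{poly}(N,\exp(k^c))$. This contradicts Hypothesis 6 when $c$ is half the constant given there. ∎

## C Proof of Theorem 2

The parameters of Section 3.2 satisfy $q\ge3$, $\epsilon\le1/4$, $p\ge k^{1+\Omega(1)}$ and $\rho p/\sqrt N=\Theta(k^\epsilon)$.

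**A heavy node.** The variable $Z$ is symmetric, with $\mathbb EZ^2=1$ and $\mathbb EZ^4=3$. The Paley–Zygmund inequality gives $\Pr[|Z|\ge\frac12]\ge\frac3{16}$, and Chebyshev's inequality gives $\Pr[|Z|>4]\le\frac1{16}$. So $\Pr[\frac12\le Z\le4]\ge\frac1{16}$.

The nodes of $Z$ are the zeros of $\mathrm{He}_q(x)e^{-x^2/4}$, which solves $y''+(q+\frac12-\frac{x^2}4)y=0$. By Sturm comparison they are at least $\pi/\sqrt{q+1/2}$ apart. Hence $[\frac12,4]$ contains at most $2\sqrt q$ nodes. One of them, $a_0$, has probability at least $1/(32\sqrt q)\ge10\alpha$.

**The data are legal.** Under $\mathbb P$, let $\xi=Bu$ and $B_\perp=B(I-uu^\top)$. With probability $1-o(1)$, we have $\|\xi\|_0\le k$ and $\|\xi\|_2^2=(1+o(1))N$. Given $B$ and $u$, the data are independent draws from a mixture. Its component at $Z=a_0$ is $N(\mu,\Sigma)$, where
$$\mu=a_0\sqrt{\frac{(1-\sigma^2)\lambda}N}\,\xi,\qquad\Sigma=I+\frac\lambda N(B_\perp B_\perp^\top-pI)+\frac{\xi\xi^\top}{kN}.$$
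Thus $\mu$ is $k$-sparse and $\|\mu\|_2\ge10k^\beta$. The matrix $B_\perp B_\perp^\top$ is Wishart with $p-1$ degrees of freedom, so Lemma 17 gives
$$\|\Sigma-I\|_{(2k)}=O\Big(\frac\lambda N\sqrt{pk\log N}+\frac1k\Big)=O\big(k^{-1/2+\eta-\epsilon}\sqrt{\log k}\big).$$
This implies (1.1) for large $k$.

**The test.** Restrict and trim the list as in Algorithm 1. Accept if some resulting $y$ has $\|B^\top y\|_2^2>\frac N2\|y\|_2^2$.

Under $\mathbb Q$, Lemma 17 shows that with probability $1-o(1)$ all $k$-sparse $y$ have $\|B^\top y\|_2^2\le2p\|y\|_2^2$. The test then rejects.

Under $\mathbb P$, with probability at least $1/2$ some $y$ is within $\|\mu\|_2/5$ of $\mu$. In that case $\|B^\top y\|_2^2\ge\langle\xi,y\rangle^2\ge0.96\|\xi\|_2^2\|y\|_2^2$, and the test accepts. This proves part 1.

**Low-degree polynomials.** Take $c=\epsilon/2$. A polynomial of degree $k^c$ in $(B,T)$ has degree at most $2k^c$ in the underlying variables, which are independent standard Gaussians under $\mathbb Q$.

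Let $\mathcal A$ be the sum of the squared $\mathbb P$-expectations of all orthonormal Hermite polynomials of degree at most $2k^c$ in these variables. By Cauchy–Schwarz,
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le\sqrt{\mathcal A-1}\,\sqrt{\mathrm{Var}_{\mathbb Q}f}.$$
It remains to show that $\mathcal A\le1+o(1)$.

Write $h_j=\mathrm{He}_j/\sqrt{j!}$ and $\hat A(j)=\mathbb E_Ah_j$. Consider a vector with law $A$ along $u$ and standard Gaussian on $u^\perp$. Its Hermite coefficients of degree $j$ are those of the polynomial $\hat A(j)h_j(\langle u,\cdot\rangle)$. Also $\mathbb E[h_j(\langle u,g\rangle)h_j(\langle u',g\rangle)]=\langle u,u'\rangle^j$ for standard Gaussian $g$. Therefore, with $u,u'$ independent,
$$\mathcal A=\sum_{j_1+\dots+j_{N+n}\le2k^c}\mathbb E\langle u,u'\rangle^{\sum_ij_i}\prod_{i\le N}\hat A_1(j_i)^2\prod_{i>N}\hat A_2(j_i)^2.$$
For $j\le2k^c$ we have $0\le\mathbb E\langle u,u'\rangle^j\le(j/p)^{j/2}\le\kappa^j$, where $\kappa=\sqrt{2k^c/p}$. So
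$$\log\mathcal A\le N\sum_{j\ge1}\hat A_1(j)^2\kappa^j+n\sum_{j\ge1}\hat A_2(j)^2\kappa^j.$$

For the first sum, $\hat A_1(j)=0$ when $j=1,2,3$. The bound $|\mathbb E_{N(0,V)}h_j|\le|V-1|^{j/2}$ gives $|\hat A_1(j)|\le2\rho^{1-j/2}$ for $j\ge4$. Since $\kappa/\rho\to0$, the first term is at most $8N\kappa^4/\rho^2=O(k^{-\epsilon})$.

For the second sum, $\hat A_2(j)=(1-\sigma^2)^{j/2}\mathbb Eh_j(Z)$, which vanishes for $1\le j<2q$. The identity $\mathrm{He}_j(x)=\mathbb E(x+ig)^j$ gives $|h_j(x)|\le(\sqrt e(1+|x|))^j$. As $Z$ is bounded, the second term is $O_q(n\kappa^{2q})=O_q(k^{q/2-7q/8})$.

Both terms tend to zero. ∎

## D Analysis of Algorithm 2

Write $f\preceq g$ if $g-f$ is a sum of squares modulo $w_i^2=w_i$ and $\sum_iw_i=m$. Such an inequality may be multiplied by a sum of squares. All certificates below have degree at most $b$. We use two standard facts.

- **(F1)** Every monomial satisfies $0\preceq\prod_{i\in U}w_i\preceq1$. Hence $\pm f\preceq|f|_1$, where $|f|_1$ is the sum of the absolute values of the coefficients of $f$. This norm is submultiplicative.
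- **(F2)** A univariate polynomial that is nonnegative on $\mathbb R$ is a sum of squares. If it is nonnegative on $[0,\infty)$, it equals $s_0(x)+xs_1(x)$ for sums of squares $s_0,s_1$, and neither term exceeds its degree. In particular, Jensen's and Hölder's inequalities hold for the powers of one linear form that we use.

For a sparse direction we have $|y_i|\le3\sqrt{2k}\,\Lambda$, so $|D|_1\le\Lambda^3$. Also $D\succeq0$.

### D.1 Proof of Lemma 13

**A polynomial concentrated near zero.** Let $L=10\sqrt t$ and $\varrho_j=L\sin\frac{j\pi}{2t+1}$, and define
$$P(y)=\prod_{j=1}^t\Big(1-\frac{y^2}{\varrho_j^2}\Big).$$
The classical product formula says that
$$P(L\sin\varphi)=\frac{\sin((2t+1)\varphi)}{(2t+1)\sin\varphi}.$$
So $|P(y)|\le\min\{1,5/(\sqrt t|y|)\}$ for $|y|\le L$. For $|y|\ge L$, the bound $2^{2t}|x|^{2t+1}$ on the Chebyshev polynomial of degree $2t+1$ at $x=y/L$ gives $|P(y)|\le(2|y|/L)^{2t}$.

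Since $\varrho_j\ge2jL/(2t+1)$, we have $\sum_j\varrho_j^{-2}\le t/20$. Hence $P(y)^2\ge1/2$ whenever $y^2\le1/t$.

Now let $y\sim N(a,V)$ with $a^2+V=1$. Its density on $[-\frac12,\frac12]$ is at most $1$. This is immediate if $V\ge\frac14$. Otherwise $a$ is at distance at least $\frac13$ from the interval, and the density there is at most $3/\sqrt{2\pi e}$. Also $\mathbb Ey^{4t}\le(4t)^{2t}$. Splitting at $|y|=\frac12$ and $|y|=L$ gives
$$\mathbb EP(y)^2\le\frac{20}{\sqrt t}+\frac{100}t+0.16^{2t}\le\frac{25}{\sqrt t}\le\frac\alpha{20}.\tag{D.1}$$

**Homogenization.** Put $Q(y,D)=\prod_j(D-y^2/\varrho_j^2)$. For real $y$ and $D\ge0$,
$$D^{2t}\le ty^2D^{2t-1}+2Q(y,D)^2.$$
Indeed, the first term suffices if $D\le ty^2$, and the second suffices otherwise. By (F2), this holds in the sense of $\preceq$ for each $y=y_i$. Multiplying by $\ell_iw_i/m$, summing, and using $\ell_i\le1$ gives
$$\omega D^{2t}\preceq tHD^{2t-1}+2\,\mathrm{avg}_wQ(y,D)^2.\tag{D.2}$$

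**Using the moment constraints.** Let $a=\mathrm{avg}_wy$ and $V=\mathrm{avg}_w(y-a)^2$. Then $V\succeq0$, and $D=a^2+V$ modulo the equations. Define
$$F(a^2,V)=\mathbb E_{y\sim N(a,V)}Q(y,a^2+V)^2.$$
This is a binary form of degree $2t$. By (D.1) and scaling, the form $\frac\alpha{20}(A+V)^{2t}-F(A,V)$ is nonnegative for $A,V\ge0$. Applying (F2) at $V=1$ and homogenizing writes it as $s_0+AVs_1$, for sums of squares $s_0,s_1$. Therefore $F(a^2,V)\preceq\frac\alpha{20}D^{2t}$.

Expand $Q(y,D)^2=\sum_{j\le4t}q_j(a,D)(y-a)^j$. The central moments of order at most two agree with those of $N(a,V)$. Hence
$$\mathrm{avg}_wQ(y,D)^2=F(a^2,V)+\sum_{j=3}^{4t}q_j(a,D)\sum_{\mathbf a\in[d]^j}u_{a_1}\cdots u_{a_j}\,e_{\mathbf a}.$$
As polynomials in $w$, the $q_j$ have $|q_j|_1\le\Lambda^{O(t)}$. Also $\|u\|_1^j\le(2k)^{2t}$.

Each monomial is a square, so Definition 9 bounds the pseudo-expectation of a monomial times $e_{\mathbf a}$ by $\Lambda^{-C_1t}$ in absolute value. For large enough $C_1$, the double sum therefore has pseudo-expectation at most $1/2$. Substituting into (D.2) proves the lemma. ∎

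### D.2 Proof of Lemma 14

Let $L_J=\frac1{\alpha b}\sum_l\ell_{j_l}w_{j_l}$. Then $L_J-L=\frac1b\sum_lY_l$, where $Y_l=\ell_{j_l}w_{j_l}/\alpha-L$. The $Y_l$ are independent random polynomials with mean zero and $|Y_l|_1\le40/\alpha^2$.

Expand $\mathbb E_J(\sum_lY_l)^{2r}$. A term vanishes if some index occurs exactly once. At most $\binom brr^{2r}\le(ebr)^r$ terms remain. By (F1),
$$\mathbb E_J\tilde{\mathbb E}(L_J-L)^{2r}\le\Big(\frac{1600\,e\,r}{\alpha^4b}\Big)^r.$$

We have $\chi_\theta L_J=\chi_\theta\hat L_\theta$ for a real number $\hat L_\theta$. So the left side equals $\mathbb E_\theta\tilde{\mathbb E}_\theta(L-\hat L_\theta)^{2r}$. By convexity and Jensen's inequality, recentering at $\tilde{\mathbb E}_\theta L$ costs a factor of at most $4^r$.

After dividing by $\varepsilon^{2r}$, the choice of $b$ gives the bound $2^{-r}\le\Lambda^{-7t}$. ∎

### D.3 Proof of Lemma 15

**The objective forces overlap.** Let $\bar w_i=\tilde{\mathbb E}w_i$. These numbers have average $\alpha$. Moving from the optimum toward the feasible point $1_{S_G}$ cannot increase the objective. With concavity of $x/(x+\alpha)$, this gives
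$$\sum_{i\in S_G}\frac1{\bar w_i+\alpha}\le\sum_{i=1}^n\frac{\bar w_i}{\bar w_i+\alpha}\le\frac n2.$$
Thus $\sum_{i\in S_G}c_i\le m/2$. Since $c_i\bar w_i=\alpha(1-c_i)$, we obtain
$$c_i\bar w_i\le\alpha,\qquad\frac1m\sum_{i\in S_G}c_i\bar w_i\ge\frac\alpha2.\tag{D.3}$$

**Choosing $K$.** Put
$$W(\theta)=\frac1m\sum_{i\in S_G}c_i\tilde{\mathbb E}_\theta w_i,\qquad W_K(\theta)=\frac1b\sum_{i\in K}c_i\tilde{\mathbb E}_\theta w_i.$$
Both lie in $[0,1]$. Draw $K$ uniformly from $S_G^b$. For each $\theta$, Hoeffding's inequality gives $|W_K-W|>\varepsilon$ with probability at most $2e^{-2b\varepsilon^2}\le\Lambda^{-7t}$.

Hence we can fix $K$ so that $|W_K-W|\le\varepsilon$ outside a *bad* set of $\theta$ of probability at most $\Lambda^{-7t}$. This choice does not depend on any direction. By (D.3),
$$\mathbb E_\theta\phi_K\ge\frac\alpha2-\varepsilon-\Lambda^{-7t}-\frac\alpha4\ge\frac\alpha5.\tag{D.4}$$

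**One direction.** Fix a sparse direction $u$. In Lemma 13, take $\ell_i=c_i$ for inliers with $y_i^2\le20/\alpha$, and $\ell_i=0$ for all other points. Write
$$\bar\omega=\tilde{\mathbb E}_\theta\omega,\qquad\bar H=\tilde{\mathbb E}_\theta H,\qquad Y=(\tilde{\mathbb E}_\theta D^{2t})^{1/(2t)}.$$
By Definition 7 and Markov's inequality, at most $\alpha m/10$ inliers have $y_i^2>20/\alpha$. Together with (D.3), this yields
$$\bar\omega\ge W-\frac\alpha{10},\qquad\mathbb E_\theta\bar H=\tilde{\mathbb E}H\le2\alpha.\tag{D.5}$$
Since $D\succeq a^2$, Jensen's inequality also gives
$$\langle u,\mu_\theta-\mu\rangle^2=(\tilde{\mathbb E}_\theta a)^2\le\tilde{\mathbb E}_\theta D\le Y\le\Lambda^3.$$

By (F2), $\pm x\preceq\varepsilon+(x/\varepsilon)^{2r}$ for $x=\omega-\bar\omega$ and for $x=H-\bar H$. Multiply these inequalities by $D^{2t}$ and $D^{2t-1}$, respectively. Both powers lie between $0$ and $\Lambda^{6t}$ in the order $\preceq$. Lemma 13 for $\tilde{\mathbb E}_\theta$ and Hölder's inequality then give
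$$\Big(\bar\omega-\varepsilon-\frac\alpha{10}\Big)Y^{2t}\le t(\bar H+\varepsilon)Y^{2t-1}+1+Z_\theta,$$
where
$$Z_\theta=t\Lambda^{6t}\,\tilde{\mathbb E}_\theta\Big[\Big(\frac{\omega-\bar\omega}\varepsilon\Big)^{2r}+\Big(\frac{H-\bar H}\varepsilon\Big)^{2r}\Big].$$
By Lemma 14, $\mathbb E_\theta Z_\theta\le1$.

If $Y\ge1$, divide by $Y^{2t-1}$. If $Y<1$, use $\bar\omega\le1$. In both cases,
$$\Big(\bar\omega-\varepsilon-\frac\alpha{10}\Big)_+Y\le t(\bar H+\varepsilon)+1+Z_\theta.$$

**Averaging.** Outside the bad set, (D.5) and $\varepsilon=\alpha/40$ give $\phi_K\le(\bar\omega-\varepsilon-\alpha/10)_+$. The bad set contributes at most $\Lambda^{3-7t}\le1$ to $\mathbb E_\theta[\phi_KY]$. Therefore
$$\mathbb E_\theta\big[\phi_K\langle u,\mu_\theta-\mu\rangle^2\big]\le t(2\alpha+\varepsilon)+3\le3t\alpha.$$
By (D.4) and Jensen's inequality, the weighted mean $\hat z=\mathbb E_\theta[\phi_K\mu_\theta]/\mathbb E_\theta\phi_K$ satisfies $\langle u,\hat z-\mu\rangle^2\le15t$. The same $K$ works for every sparse direction. Lemma 16 now gives $\|\mathrm{trim}_k(\hat z)-\mu\|_2\le2\sqrt{15t}\le8\sqrt t$. ∎

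### D.4 Proof of Theorem 1(b)

Take $n$ as in Lemma 8 and condition on the inliers being representative. By Lemma 15, the set $M$ contains a vector within $8\sqrt t$ of $\mu$. By Definition 7 and Markov's inequality, Lemma 10 applies with $\tau=\sqrt{20/\alpha}\le\sqrt t$. The output has fewer than $2/\alpha$ vectors, and one is within $26\sqrt t=O(1/\alpha)$ of $\mu$.

The convex programs, the enumeration of $\theta$ and $K$, and the list reduction take time $d^{O(t)}n^{O(b)}$. Here $b=O(\alpha^{-8}\log\Lambda)$ and $\Lambda=\mathrm{poly}(k\log d/\alpha)$, which gives the stated bound. ∎

## E Useful Lemmas

**Lemma 16.** *If $\mu$ is $k$-sparse and $|\langle u,z-\mu\rangle|\le\Delta$ for every sparse direction $u$, then $\|\mathrm{trim}_k(z)-\mu\|_2\le2\Delta$.*

*Proof.* Let $\Omega$ be the union of the supports of $\mu$ and $\mathrm{trim}_k(z)$. Then $\|z_\Omega-\mu\|_2\le\Delta$. Since $\mathrm{trim}_k(z)$ is a best $k$-sparse approximation of $z_\Omega$, it is also within $\Delta$ of $z_\Omega$. ∎

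**Lemma 17.** *Each of the following holds with probability $1-o(1)$ as $N\to\infty$.*

1. *The projector $\Pi_0$ onto a uniformly random $p$-dimensional subspace of $\mathbb R^N$ satisfies $\|\Pi_0-\frac pNI\|_{(s)}\le C\sqrt{s\log N/N}$ for all $s$.*
2. *If $p\ge k\log N$, an $N\times p$ standard Gaussian matrix $G$ satisfies $\|GG^\top-pI\|_{(2k)}\le C\sqrt{pk\log N}$.*

*Proof.* Fix a unit vector $u$ and $x\in(0,1)$. Concentration on the sphere gives
$$\Pr\big[|u^\top\Pi_0u-p/N|>x\big]\le2e^{-\Omega(Nx^2)}.$$
For $x$ bounded by any constant, the chi-square tail bound gives
$$\Pr\big[|u^\top GG^\top u-p|>px\big]\le2e^{-\Omega(px^2)}.$$
On each support of size $s$, a $\frac14$-net of at most $9^s$ unit vectors determines the norm within a factor of two. Take a union bound over the at most $(9N)^s$ net points, and in part 1 also over $s$. ∎
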